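# Optimal Monte Carlo Methods for Solving Non-Linear Contractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many point evaluations of a non-linear contraction on $L^2$ are needed to compute its fixed point, when regularity is assumed only for the fixed point. Let $\kappa\ge 1/2$ be the contraction modulus and $H=1/(1-\kappa^2)$. If the solution lies in the unit ball of a Hilbert space with eigenvalues $\lambda_j$, then for small $\varepsilon$ the number of evaluations needed to reach error $\varepsilon$ is

$$H\sum_{j:\ \lambda_j\ge \varepsilon^2/H}\log\left(1+\frac{\lambda_j}{\varepsilon^2}\right),$$

up to universal constants in the count and in $\varepsilon$. A kernel algorithm that uses one draw per iteration attains this number. The lower bound holds for every adaptive randomized method, even though the evaluations are exact. For solutions with $\nu$ derivatives in $d$ variables, the cost is of order $H^{\max\{1,d/(2\nu)\}}\varepsilon^{-d/\nu}$, with an additional factor $\log(2H)$ at $\nu=d/2$. We also give matching bounds for approximately sparse solutions. These results replace the asymptotic error bound of Orestes (2019) with optimal finite-sample bounds.

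**Keywords:** Non-linear solution methods; Contraction mappings; Monte Carlo; Reproducing kernels; Sparsity; Lower bounds

## 1 Introduction

The value and policy functions of a dynamic economic model solve an equation of the form

$$\Gamma(f^*)=f^*.$$

The expensive step in solving it is to evaluate $\Gamma(f)(x)$ for one guess $f$ at one state $x$. This requires an integral and either a maximization or a root search. We ask how many such evaluations are necessary.

Orestes (2019) proposes to draw $n$ states at each iteration and to fit the evaluations by the LASSO or by kernel regression. His main theorem (Proposition 2 there) assumes that $\Gamma$ is a $\kappa$-contraction on $L^2$. It bounds the error after $s$ iterations by

$$o_p(1)+\kappa^s\|f_0-f^*\|+\frac{\|f^*-\Pi_Jf^*\|}{1-\kappa},\tag{1.1}$$

where $\Pi_J$ is the approximation operator. The first term has no rate, and convergence is obtained by sending $n$, $s$ and $J$ to infinity in turn.

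In this paper we keep the contraction assumption and modify both algorithms so that they update after every draw. Write $H=1/(1-\kappa^2)$. We obtain three results.

1. **Finite-sample bounds.** Both algorithms satisfy error bounds with explicit constants that depend on $\Gamma$ only through $\kappa$ and $f^*$. The approximation error is multiplied by a factor of order $\sqrt H$, where (1.1) has order $H$.
2. **The optimal cost for Hilbert classes.** This is the main result. For any Hilbert space compactly embedded in $L^2$, the cost at small $\varepsilon$ is the truncated log-determinant in the abstract. We assume nothing about the decay of the eigenvalues or the size of the eigenfunctions.
3. **The optimal cost for sparse classes.** In a bounded orthonormal dictionary of size $J$, reaching the accuracy of a $k$-term approximation over an $\ell_p$ ball costs of order $Hk\log(eJ/k)$ evaluations.

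To see the gain, suppose that $f^*$ has $\nu$ square-integrable derivatives in $d$ variables. Grant that each projection in (1.1) is exact and costs only $J$ evaluations. Certifying error $\varepsilon$ through (1.1) still takes of order $H^{1+d/\nu}\varepsilon^{-d/\nu}\log(1/\varepsilon)$ evaluations. The sharper factor $\sqrt H$ of Tsitsiklis and Van Roy (1999) lowers the exponent of $H$ to $1+d/(2\nu)$. We show that the correct exponent is $\max\{1,d/(2\nu)\}$. Thus the cost of slow contraction and the cost of amplified approximation error do not multiply.

The closest literature concerns fitted iteration and projected fixed points. Munos and Szepesvári (2008) give finite-sample bounds that require the images $\Gamma(f)$ to be well approximated. For policy evaluation under an $L^2$ contraction, van der Laan and Kallus (2025) remove that requirement. Their bound has the shape of (1.1), with a regression rate times a factor of order $H$ as its first term. Mou, Pananjady and Wainwright (2020) prove optimal bounds for linear operators on a fixed subspace, including the necessity of the factor $\sqrt H$. Duan, Wang and Wainwright (2021) and Berthier, Kobeissi and Bach (2022) treat kernel methods for linear Bellman equations, the former with matching lower bounds. These papers use noisy observations, so their lower bounds do not apply to a solver that chooses its queries and receives exact answers.

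The paper also belongs to the literature on the complexity of numerical problems. Chow and Tsitsiklis (1989) and Rust (1997) impose regularity on the primitives of a dynamic program. Chen, Li and Yannakakis (2026) and Shehu (2026) study contractions when a query returns the whole vector $\Gamma(f)$, exactly or with noise. When $\Gamma$ is constant, our problem is Monte Carlo approximation of one function, for which Krieg (2019) obtains the optimal order under regularly decaying eigenvalues. To our knowledge, the joint dependence on $\kappa$ and $\varepsilon$ for point evaluations of a general contraction was not known.

Regarding technique, the update rules are classical. The first is a kernel form of the normalized least mean squares rule, or randomized Kaczmarz method (Strohmer and Vershynin, 2009). Its energy inequality goes back to Hassibi, Sayed and Kailath (1996), and Schapire and Warmuth (1996) use similar inequalities for temporal differences. The sampling density is the regularized leverage density of Bach (2017); see Gruhlke, Nouy and Trunschke (2024) for related sampling in gradient methods. What we add is a schedule of kernels, tied to the log-determinant, that makes the method optimal for every spectrum. The second rule is the $p$-norm filter of Kivinen, Warmuth and Hassibi (2006), restarted as in Juditsky, Kulunchakov and Tsyntseus (2020).

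Our lower bound hides the solution at nested scales, in the tradition of Nemirovski and Yudin (1983); see also Dorn et al. (2026). At each scale it uses an information bound for adaptive measurements, in the spirit of Arias-Castro, Candès and Davenport (2013). The new element is a contraction whose exact values act as noisy data until the current scale has been solved.

Section 2 describes the algorithms and Section 3 states the results. Section 4 works out two examples and Section 5 concludes. The proofs are in Appendix A.

## 2 The Solution Framework

### 2.1 Overview

Let $\mu$ be a probability measure on a Borel set $\mathcal X\subseteq\mathbb R^d$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2=L^2(\mu)$. The algorithms also cover systems with several policy functions, by treating the index of the function as one more state variable.

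At each step the algorithms draw a state, evaluate $\Gamma$ there and correct the current guess. Both have a damping parameter $\eta\in(0,1)$, and $\eta=1/2$ suffices for all optimality statements.

### 2.2 Reproducing Kernel Algorithm

Let $\psi_1,\psi_2,\dots$ be orthonormal in $L^2$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ tend to zero. Define

$$\mathcal G=\Big\{g=\sum_j \beta_j\psi_j:\ \|g\|_{\mathcal G}^2:=\sum_j \beta_j^2/\lambda_j<\infty\Big\}.$$

Every infinite-dimensional Hilbert space compactly embedded in $L^2$ has this form. For a reproducing kernel Hilbert space, the $\lambda_j$ are the eigenvalues of the kernel.

Choose $1\le J\le\infty$ with $\sum_{j\le J}\lambda_j<\infty$. Let $\mathcal G_J$ be the set of $g\in\mathcal G$ whose coefficients vanish for $j>J$. For $a\ge0$ put

$$K_a(x,y)=\sum_{j\le J}\frac{\lambda_j}{1+a\lambda_j}\psi_j(x)\psi_j(y),\qquad \ell(a)=\sum_{j\le J}\log(1+a\lambda_j).$$

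The function $\ell$ is increasing, concave and unbounded, and $\int K_a(x,x)\,\mu(dx)=\ell'(a)$.

**Algorithm 1.** Set $f_0=0$ and $a_0=0$. For $t=1,2,\dots$:

1. Find $a_t$ with $\ell(a_t)=\eta t/H$, and set $\eta_t=H(a_t-a_{t-1})\ell'(a_t)$.
2. Draw $x_t$, independently of the past, with density $K_{a_t}(x,x)/\ell'(a_t)$ with respect to $\mu$.
3. Set
$$f_t=f_{t-1}+\eta_t\,\big[\Gamma(f_{t-1})(x_t)-f_{t-1}(x_t)\big]\,\frac{K_{a_t}(x_t,\cdot)}{K_{a_t}(x_t,x_t)}.$$

### 2.3 High-Dimensional Algorithm

Now let $\Psi=(\psi_1,\dots,\psi_J)$ be any finite dictionary of nonzero functions in $L^2$, not necessarily orthogonal. For $q\ge2$ put

$$q'=\frac q{q-1},\qquad \Phi(z)=\tfrac12\|z\|_q^2,\qquad M_q^2=\int\|\Psi(x)\|_q^2\,\mu(dx),$$

where $\|\cdot\|_q$ is the $\ell_q$ norm on $\mathbb R^J$.

**Algorithm 2.** Choose $\beta_0\in\mathbb R^J$, and set $z_0=0$ and $f_0=\Psi\beta_0$. For $t=1,\dots,n$:

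1. Draw $x_t$, independently of the past, with density $\|\Psi(x)\|_q^2/M_q^2$ with respect to $\mu$.
2. Set
$$z_t=z_{t-1}+\frac{\eta}{q-1}\,\big[\Gamma(f_{t-1})(x_t)-f_{t-1}(x_t)\big]\,\frac{\Psi(x_t)}{\|\Psi(x_t)\|_q^2}.$$
3. Set $\beta_t=\beta_0+\nabla\Phi(z_t)$ and $f_t=\Psi\beta_t$.

Return $\bar f_n=\frac1n\sum_{t=0}^{n-1}f_t$.

## 3 Theoretical Framework

### 3.1 Overview

We compare the algorithms with all methods that learn about $\Gamma$ through point evaluations. A *method with budget $n$* has a random seed. At each of $n$ steps it picks any $f\in L^2$ and any $x\in\mathcal X$, and it receives the exact value $\Gamma(f)(x)$. It then returns some $\hat f\in L^2$. All its choices are measurable functions of the seed and of the earlier answers. It may use $\mu$, $\kappa$ and the class containing the solution, and its other computations are free.

For $\mathcal F\subset L^2$, let $N(\varepsilon,\mathcal F)$ be the least budget with which some method achieves

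$$\mathbb E\|\hat f-f^*\|^2\le\varepsilon^2$$

for every $\Gamma$ that satisfies Assumption 1 below and has its fixed point $f^*$ in $\mathcal F$.

### 3.2 Assumptions

The upper bounds need one assumption.

**Assumption 1. (Contraction)** For a given $\kappa\in(0,1)$, the operator $\Gamma:L^2\to L^2$ satisfies $\|\Gamma(f)-\Gamma(g)\|\le\kappa\|f-g\|$ for all $f,g$. Its values are given by a jointly measurable map $(f,x)\mapsto\Gamma(f)(x)$.

We do not assume that $\Gamma(f)$ is bounded, smooth or sparse, or that some estimator of it is consistent. The second assumption is used only for lower bounds.

**Assumption 2. (Continuous states and persistence)** The measure $\mu$ has no atoms, and $\kappa\ge1/2$.

### 3.3 General Results

The first result is a finite-sample replacement for (1.1).

**Proposition 1.** *Under Assumption 1, for every $n\ge1$, Algorithm 1 satisfies*

$$\mathbb E\|f_n-f^*\|^2\le\inf_{g\in\mathcal G_J}\left\{\frac{\|g\|_{\mathcal G}^2}{a_n}+\frac{H}{1-\eta}\|g-f^*\|^2\right\},\qquad\text{where}\quad \sum_{j\le J}\log(1+a_n\lambda_j)=\frac{\eta n}{H}.$$

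**Remark 1.** Here $n$ counts the evaluations over all iterations. Suppose that $\sum_j\lambda_j<\infty$, $J=\infty$ and $\mathcal G$ is dense in $L^2$. Since $a_n\to\infty$, the iterates converge to $f^*$ in mean square for every contraction, in the single limit $n\to\infty$. Also $1/a_n\le H\sum_j\lambda_j/(\eta n)$, so the rate in $n$ is at least $n^{-1/2}$ in every dimension when $f^*\in\mathcal G$.

The next proposition is the main result. Let $\mathcal B$ be the unit ball of $\mathcal G$, and define

$$n^*(\varepsilon)=H\sum_{j:\ \lambda_j\ge\varepsilon^2/H}\log\left(1+\frac{\lambda_j}{\varepsilon^2}\right).$$

**Proposition 2.** *There is a universal constant $c>0$ such that the following hold for every $\mu$, $\mathcal G$ and $\kappa$.*

*(i) (Upper bound) For every $\varepsilon>0$,*
$$N(\sqrt2\,\varepsilon,\mathcal B)\le\lceil 2n^*(\varepsilon)\rceil .$$

*(ii) (Lower bound) Let Assumption 2 hold and put $j_0=\lceil400\log(2H)\rceil$. For every $0<\varepsilon\le\lambda_{j_0}/\sqrt{\lambda_1}$,*
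$$N(c\,\varepsilon,\mathcal B)\ge c\,n^*(\varepsilon).$$

The formula sorts the basis functions into three groups. A function with $\lambda_j\ge\varepsilon^2$ costs of order $H$ evaluations for each digit of its coefficient. A function with $\varepsilon^2/H\le\lambda_j<\varepsilon^2$ is not needed to represent the solution, but it can disturb the other coefficients through $\Gamma$, and it costs of order $H\lambda_j/\varepsilon^2$. The remaining functions can be ignored.

**Remark 2.** The factor $H$ on the squared approximation error in Proposition 1 has the right order. Under Assumption 2, fix a finite $J$, a number $R>0$ and a method with any finite budget. Then there is a contraction whose fixed point is at distance $R$ from $\mathcal G_J$ and on which the method has mean squared error at least $cHR^2$. This is the analogue, for exact evaluations, of the lower bound of Mou, Pananjady and Wainwright (2020). It is proved at the end of Section A.2.

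### 3.4 Application to High-Dimensional Dictionaries

Algorithm 2 satisfies a bound of the same kind.

**Proposition 3.** *Under Assumption 1, for every $n\geq 1$,*

$$\mathbb E\|\bar f_n-f^*\|^2\le\inf_{\beta\in\mathbb R^J}\left\{\frac{H(q-1)M_q^2\,\|\beta-\beta_0\|_{q'}^2}{\eta n}+\frac H{1-\eta}\|\Psi\beta-f^*\|^2\right\}.$$

Put $B^2=\int\max_j\psi_j^2\,d\mu$, so that $M_q^2\le J^{2/q}B^2$. With $\beta_0=0$ and $q=2\log(eJ)$, the first term is at most

$$\frac{2eB^2H\|\beta\|_1^2\log(eJ)}{\eta n}.$$

If the basis functions only have $q$-th moments bounded by a constant, then $M_q^2$ is of order at most $J^{2/q}$, and the rate in $n$ is still $1/n$. In comparison, Proposition 4 of Orestes (2019) gives the rate $1/\sqrt n$ for the in-sample squared error of one fit. It also involves the $\ell_1$ norm of the projection of each $\Gamma(f)$, whereas Proposition 3 involves only an approximation of $f^*$.

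With restarts, the algorithm is optimal for approximately sparse solutions. For $0<p\le1$ let $\mathcal B_p=\{\Psi\beta:\sum_j|\beta_j|^p\le1\}$.

**Proposition 4.** *Let $\psi_1,\dots,\psi_J$ be orthonormal, let $1\le k\le J$ be an integer, and put $\varepsilon_k=k^{1/2-1/p}$. There are constants $c_p,C_p>0$, depending only on $p$, with the following properties.*

*(i) (Upper bound) $N(\varepsilon_k,\mathcal B_p)\le C_pB^2\,Hk\log(eJ/k)$.*

*(ii) (Lower bound) Under Assumption 2, if $k\log(eJ/k)\ge800\log(2H)$, then*
$$N(c_p\varepsilon_k,\mathcal B_p)\ge c_pB^{-2}\,Hk\log(eJ/k).$$

For a uniformly bounded system, such as the trigonometric one, the two bounds match, including the logarithm.

## 4 Examples

In this section Assumption 2 holds. Constants, including those implied by $\asymp$, may depend on the space $\mathcal G$ but not on $\varepsilon$ or $\kappa$.

### 4.1 Solutions of finite smoothness

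Let $\lambda_j\asymp j^{-2\nu/d}$, as for the Sobolev space of order $\nu>0$ on the $d$-dimensional cube or torus with uniform $\mu$. The indices $j\le\varepsilon^{-d/\nu}$ contribute of order $H\varepsilon^{-d/\nu}$ to $n^*(\varepsilon)$. Each later index, up to order $(\sqrt H/\varepsilon)^{d/\nu}$, contributes of order $H\lambda_j/\varepsilon^2$. Therefore

$$n^*(\varepsilon)\asymp H\varepsilon^{-d/\nu}\Big(1+\int_1^{H^{d/(2\nu)}}u^{-2\nu/d}\,du\Big).$$

For all $\varepsilon$ below a constant times $(\log 2H)^{-2\nu/d}$, Proposition 2 gives

$$N(\varepsilon,\mathcal B)\asymp\begin{cases}H\,\varepsilon^{-d/\nu},&\nu>d/2,\\[2pt] H\log(2H)\,\varepsilon^{-2},&\nu=d/2,\\[2pt] H^{d/(2\nu)}\,\varepsilon^{-d/\nu},&\nu<d/2.\end{cases}$$

Approximating a single function by Monte Carlo costs of order $\varepsilon^{-d/\nu}$ for every $\nu>0$ (Krieg, 2019). The change at $\nu=d/2$ therefore comes from the fixed point problem. The rough case is relevant in practice: a policy function with a kink along a hypersurface has Sobolev smoothness only for $\nu<3/2$, which is below the threshold when $d\ge3$.

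### 4.2 The Gaussian kernel

Let $\log(1/\lambda_j)\asymp j^{1/d}$ for large $j$, as for the Gaussian kernel under a Gaussian $\mu$ (Rasmussen and Williams, 2006, Section 4.3). Of order $\log^d(1/\varepsilon)$ eigenvalues exceed $\varepsilon$, and the same order exceed $\varepsilon^2$. The eigenvalues below $\varepsilon^2$ add at most order $H\log^d(1/\varepsilon)$ to $n^*(\varepsilon)$. Hence

$$N(\varepsilon,\mathcal B)\asymp H\log^{d+1}(1/\varepsilon)$$

whenever $\log(1/\varepsilon)$ exceeds a constant times $(\log2H)^{1/d}$.

## 5 Conclusion

We have given finite-sample error bounds for two Monte Carlo solution algorithms. Up to constants, no method improves on them over Hilbert balls or, for bounded orthonormal dictionaries, over $\ell_p$ balls, in the stated ranges of accuracy.

The results count only evaluations of $\Gamma$. Algorithm 1 needs $\kappa$ and the eigenfunctions of the kernel, which may be costly to obtain. The lower bounds range over all contractions, so models with further structure may be easier. They also leave open coarse accuracies, at which about $\log H$ basis functions suffice. Finally, like (1.1), our bounds require contraction in $L^2$. They do not cover operators that contract only in the supremum norm.

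## Appendix A – Proofs

### A.1 Proof of Proposition 1

The upper bounds use the contraction property only through the following lemma.

**Lemma 1.** *Let $f,g\in L^2$, $r=f-\Gamma(f)$ and $\eta\in(0,1)$. Then*

$$2\langle r,f-g\rangle-\eta\|r\|^2\ge\frac1H\|f-f^*\|^2-\frac1{1-\eta}\|g-f^*\|^2.$$

*Proof.* We have $\|f-f^*-r\|^2=\|\Gamma(f)-\Gamma(f^*)\|^2\le\kappa^2\|f-f^*\|^2$. Expanding the left side gives

$$2\langle r,f-f^*\rangle\ge\|r\|^2+\frac1H\|f-f^*\|^2.$$

Add to this the inequality $2\langle r,f^*-g\rangle\ge-(1-\eta)\|r\|^2-\|g-f^*\|^2/(1-\eta)$. □

Fix $g\in\mathcal G_J$. For $h\in\mathcal G_J$ define

$$V_t(h)=\|h-g\|_{\mathcal G}^2+a_t\|h-f^*\|^2,\qquad \|h\|_{(t)}^2=\|h\|_{\mathcal G}^2+a_t\|h\|^2.$$

Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$.

**Lemma 2.** *For every $t\ge1$,*

$$\mathbb E_tV_t(f_t)\le V_{t-1}(f_{t-1})+(a_t-a_{t-1})\frac{H}{1-\eta}\|g-f^*\|^2.$$

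*Proof.* Let $g_t$ minimize the quadratic function $V_t$ on $\mathcal G_J$. Then $V_t(h)=\|h-g_t\|_{(t)}^2+V_t(g_t)$. From $V_t(g_t)\le V_t(g)$ we get $\|g_t-f^*\|\le\|g-f^*\|$.

For almost every $x$ the value $K_{a_t}(x,x)$ is finite. At such $x$, the function $K_{a_t}(x,\cdot)$ represents evaluation at $x$ in $(\mathcal G_J,\|\cdot\|_{(t)})$, and its squared norm there is $K_{a_t}(x,x)$. With $r=f_{t-1}-\Gamma(f_{t-1})$, the update therefore gives

$$V_t(f_t)=V_t(f_{t-1})-\eta_t\,\frac{2r(x_t)(f_{t-1}-g_t)(x_t)-\eta_t\,r(x_t)^2}{K_{a_t}(x_t,x_t)}.$$

By concavity of $\ell$, we have $\eta_t\le H(\ell(a_t)-\ell(a_{t-1}))=\eta$. Elements of $\mathcal G_J$ vanish wherever $K_{a_t}(x,x)=0$. Integrating against the density of $x_t$ and applying Lemma 1 with $g_t$, we obtain

$$\begin{aligned}\mathbb E_tV_t(f_t)&\le V_t(f_{t-1})-H(a_t-a_{t-1})\big[2\langle r,f_{t-1}-g_t\rangle-\eta\|r\|^2\big]\\&\le V_t(f_{t-1})-(a_t-a_{t-1})\Big[\|f_{t-1}-f^*\|^2-\frac H{1-\eta}\|g-f^*\|^2\Big].\end{aligned}$$

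The claim follows from $V_t(f_{t-1})=V_{t-1}(f_{t-1})+(a_t-a_{t-1})\|f_{t-1}-f^*\|^2$. □

Summing over $t$ and using $V_0(f_0)=\|g\|_{\mathcal G}^2$ gives

$$a_n\,\mathbb E\|f_n-f^*\|^2\le\mathbb EV_n(f_n)\le\|g\|_{\mathcal G}^2+a_n\frac H{1-\eta}\|g-f^*\|^2.$$

This proves Proposition 1. □

### A.2 Proof of Proposition 2

#### A.2.1 The upper bound

Let $J$ be the number of indices with $\lambda_j\ge\varepsilon^2/H$. If $J=0$, return $\hat f=0$. Otherwise run Algorithm 1 with $\eta=1/2$ for $n=\lceil2n^*(\varepsilon)\rceil$ steps. Then $\ell(a_n)\ge\ell(\varepsilon^{-2})$, so $1/a_n\le\varepsilon^2$.

Let $g$ be the orthogonal projection of $f^*\in\mathcal B$ on $\mathcal G_J$. It satisfies $\|f^*-g\|^2\le(\varepsilon^2/H)\|f^*-g\|_{\mathcal G}^2$. By Proposition 1,

$$\mathbb E\|f_n-f^*\|^2\le\varepsilon^2\|g\|_{\mathcal G}^2+2\varepsilon^2\|f^*-g\|_{\mathcal G}^2\le2\varepsilon^2.$$

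#### A.2.2 A random contraction

For the rest of Section A.2, Assumption 2 holds, so $3H/4\ge1$. We give the construction in a form that also serves for Proposition 4.

**Geometry.** Fix finite Borel versions of orthonormal functions $\psi_1,\dots,\psi_J$, with $J<\infty$. Let $P$ be the orthogonal projection on their span. Given weights $w_j\in[1,3H/4]$, define an operator and a seminorm by

$$Dh=\sum_{j\le J}\frac{\langle h,\psi_j\rangle}{w_j}\psi_j,\qquad\|h\|_D^2=\langle h,Dh\rangle.$$

There are $m\ge1$ stages. Stage $i$ has a nonempty family $\mathcal S_i$ of disjoint *blocks* $b\subseteq\{1,\dots,J\}$. Every block has $L$ elements, which share a common weight $w_b$. Let $B\ge1$ satisfy $\int\max_{j\in b}\psi_j^2\,d\mu\le B^2$ for every block. Given $R>0$, put

$$W_i=\sum_{b\in\mathcal S_i}w_b,\qquad R_i=32^{m-i}R,\qquad\tau_i=\frac{R_i}{\sqrt{W_i}},\qquad\theta=\frac1{128},$$

and $R_{m+1}=R/32$.

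**The solution.** For $i\le m$ and $b\in\mathcal S_i$, draw $\phi_{ib}$ uniformly from the $2L$ functions $\{\pm\psi_j:j\in b\}$. Set

$$\Delta_i=\tau_i\sum_{b\in\mathcal S_i}w_b\phi_{ib},\qquad\Delta_{m+1}=\pm R_{m+1}\sqrt{w_1}\,\psi_1,\qquad g_i=\Delta_1+\dots+\Delta_i.$$

The sign in $\Delta_{m+1}$ is fair, and all draws are independent. Note that $\|\Delta_i\|_D=R_i$ for $i\le m+1$. The fixed point will be $g_{m+1}$.

**The noise.** For $i\le m$ let

$$\sigma_i(x)=\Big(\sum_{b\in\mathcal S_i}w_b\max_{j\in b}\psi_j(x)^2\Big)^{1/2},$$

so that $\|\sigma_i\|^2\le B^2W_i$. Fix a small $\delta>0$. Let $u_{ib}(x)$ be $\phi_{ib}(x)/\sigma_i(x)$ rounded toward zero to a multiple of $\delta$, with value $0$ where $\sigma_i(x)=0$. Then

$$\sum_{b\in\mathcal S_i}w_b\,u_{ib}(x)^2\le1\quad\text{for every }x.\tag{A.1}$$

There are finitely many possible functions $u_{ib}$, and each takes finitely many values. Since $\mu$ has no atoms, there is a finite Borel partition of $\mathcal X$ into *cells* $A$ such that all these functions are constant on each cell and $\int_A\sigma_i^2\,d\mu\le\delta$ for all $i$.

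Let $G_i$ take a standard normal value on each cell, independently across cells, across stages and of the earlier draws. Define

$$v_i=\tau_i\,\sigma_i\Big(\sum_{b\in\mathcal S_i}u_{ib}+\frac\theta BG_i\Big),\qquad\zeta_i=v_i-D\Delta_i,\qquad\zeta_0=\zeta_{m+1}=0.$$

Call a realization *good* if, for all $i\le m$,

$$\|\zeta_i\|\le2\theta R_i\quad\text{and}\quad\|P\zeta_i\|\le\frac{R_i}{256\sqrt H}.\tag{A.2}$$

**Lemma 3.** *If $\delta$ is small enough, the realization is good with probability at least $89/90$.*

*Proof.* Since $D\Delta_i=\tau_i\sum_b\phi_{ib}$, the function $\zeta_i$ differs from $(\tau_i\theta/B)\sigma_iG_i$ by at most $\delta J\tau_i\|\sigma_i\|$ in norm. The variable $\|\sigma_iG_i\|^2$ has mean $\|\sigma_i\|^2$ and variance at most $2\delta\|\sigma_i\|^2$. Moreover $(\tau_i\theta/B)\|\sigma_i\|\le\theta R_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\sigma_iG_i,\psi_j\rangle^2=\sum_A\Big(\int_A\sigma_i\psi_j\,d\mu\Big)^2\le\delta.$$

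By Chebyshev's inequality, the probability of (A.2) tends to one as $\delta\to0$. □

**The operator.** Fix such a $\delta$. Define cutoff functions by $\chi_0\equiv1$ and

$$\chi_i(f)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{8\|f-g_i\|_D}{R_i}\Big\}\Big\},\qquad1\le i\le m.$$

Thus $\chi_i(f)>0$ exactly when $\|f-g_i\|_D<R_i/4$. For $i\ge2$ this implies $\|f-g_{i-1}\|_D<\frac54R_i<R_{i-1}/8$. Hence, for every $i\ge1$,

$$\chi_i(f)>0\ \Longrightarrow\ \chi_0(f)=\dots=\chi_{i-1}(f)=1.\tag{A.3}$$

The operator is

$$\Gamma(f)=(P-D)f+\sum_{i=0}^m\chi_i(f)\,\big(D\Delta_{i+1}+\zeta_{i+1}-\zeta_i\big).\tag{A.4}$$

It is a linear combination of fixed Borel functions with coefficients continuous in $f$. It is therefore defined at every $x$ and jointly measurable.

**Lemma 4.** *For a good realization, $\Gamma$ is a $\kappa$-contraction with fixed point $g_{m+1}$.*

*Proof.* Since $\|g_{m+1}-g_m\|_D=R_m/32$, we have $\chi_m(g_{m+1})=1$. By (A.3) all cutoffs equal one at $g_{m+1}$. The terms $\zeta_i$ in (A.4) then cancel, and $\Gamma(g_{m+1})=g_{m+1}$.

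Take $f,f'\in L^2$, and put $h=P(f-f')$ and $\gamma_i=\chi_i(f)-\chi_i(f')$. Parametrize the segment from $f'$ to $f$ by $[0,1]$. Along it, $\chi_i$ is Lipschitz with constant $8\|h\|_D/R_i$, and its derivative vanishes almost everywhere on the set where $\chi_i\in\{0,1\}$. By (A.3), at most one cutoff lies strictly between $0$ and $1$ at any point. Integrating along the segment gives

$$\sum_{i=1}^mR_i|\gamma_i|\le8\|h\|_D.$$

Let $y=\sum_{i=1}^m\gamma_i\Delta_{i+1}$ and $z=\sum_{i=1}^m\gamma_i(\zeta_{i+1}-\zeta_i)$. The last display and (A.2) give

$$\|y\|_D\le\tfrac14\|h\|_D,\qquad\|z\|\le\tfrac14\|h\|_D,\qquad\|Pz\|\le\frac{\|h\|_D}{16\sqrt H}.$$

Now $\Gamma(f)-\Gamma(f')=\tilde h+z$, where $\tilde h=h-Dh+Dy$. The $j$-th coefficient of $\tilde h$ is a convex combination of those of $h$ and $y$, with weight $1/w_j$ on $y$. By convexity of the square,

$$\|\tilde h\|^2\le\|h\|^2-\|h\|_D^2+\|y\|_D^2\le\|h\|^2-\tfrac{15}{16}\|h\|_D^2.$$

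In particular $\|\tilde h\|\le\|h\|\le\sqrt H\|h\|_D$. Since $\tilde h=P\tilde h$, it follows that $2|\langle\tilde h,z\rangle|\le\frac18\|h\|_D^2$. Using $w_j\le3H/4$, we conclude that

$$\|\Gamma(f)-\Gamma(f')\|^2\le\|h\|^2-\tfrac34\|h\|_D^2\le\Big(1-\frac1H\Big)\|h\|^2\le\kappa^2\|f-f'\|^2.\qquad\square$$

#### A.2.3 The cost of the stages

From now on suppose that

$$W_i\log(2L)\ge200\,H\log(2H)\quad\text{for all }i\le m,\tag{A.5}$$

and put

$$n_i=\frac{\theta^2\,W_i\log(2L)}{10B^2}.$$

The next lemma shows that $n_i$ values of $v_i$ do not reliably locate $\Delta_i$, even when many guesses are allowed.

**Lemma 5.** *Consider a deterministic procedure that evaluates $v_i$ at $s\le n_i$ adaptively chosen points and then returns functions $h_0,\dots,h_s$. Then*

$$\mathbb P\Big(\min_{0\le t\le s}\|h_t-\Delta_i\|_D<R_i/4\Big)\le\frac45.$$

*Proof.* We drop the index $i$, except in $R_i$ and $n_i$, and put $Q=W\log(2L)$. A value of $v$ in the cell $A$ is determined by the query point and by

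$$Y_A=\sum_bu_b(A)+\frac\theta BG(A).$$

We may therefore let the procedure observe $Y_A$. Let $Y$ be its list of observations, and write $I$ for mutual information.

*Information in the observations.* Let $\mathbb P_\phi$ be the law of $Y$ given $\phi=(\phi_b)_b$. Let $\mathbb P_\phi^b$ be the law when the term $u_b$ is deleted from every $Y_A$; it does not depend on $\phi_b$. Returning to a cell gives a known answer under both laws. A new cell gives normal answers with variance $\theta^2/B^2$ whose means differ by $u_b(A)$. The chain rule for relative entropy yields

$$I(\phi_b;Y\mid\phi_{-b})\le\mathbb E\,\mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb P_\phi^b)=\frac{B^2}{2\theta^2}\,\mathbb E\sum_{A\text{ visited}}u_b(A)^2.$$

The last expectation is under the true law, which is the same for every $b$. By (A.1),

$$\sum_bw_b\,I(\phi_b;Y\mid\phi_{-b})\le\frac{sB^2}{2\theta^2}\le\frac Q{20}.$$

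*Information in the best guess.* Let $U$ be the first index that minimizes $\|h_t-\Delta\|_D$, and order the blocks. Since the $\phi_b$ are independent,

$$I(\phi_b;Y,U)\le I(\phi_b;Y,U\mid\phi_{<b})\le I(\phi_b;Y\mid\phi_{-b})+I(\phi_b;U\mid Y,\phi_{<b}).$$

The last terms are nonnegative and sum to $I(\phi;U\mid Y)\le\log(1+s)$.

Put $X=Q/H$. By (A.5), $X\ge200\log(2H)\ge196$. Since $s\le n_i\le HX$, we have $\log(1+s)\le\log(2H)+\log X\le X/20$. As $w_b\le H$, this gives

$$\sum_bw_b\,I(\phi_b;Y,U)\le\frac Q{10}.\tag{A.6}$$

*Decoding.* Let $\hat\Delta=\tau\sum_bw_b\hat\phi_b$ be a possible value of $\Delta$ nearest to $h_U$ in $\|\cdot\|_D$, with ties broken by a fixed order. It is a function of $(Y,U)$.

The variational formula for relative entropy says that, for bounded $F$,

$$\mathbb EF(\phi_b,\hat\phi_b)\le I(\phi_b;\hat\phi_b)+\log\mathbb E\,e^{F(\phi_b',\hat\phi_b)},$$

where $\phi_b'$ is a copy of $\phi_b$ independent of $\hat\phi_b$. Take $F$ equal to $\log(2L)$ when its arguments agree and to zero otherwise. Then

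$$\mathbb P(\hat\phi_b=\phi_b)\le\frac{I(\phi_b;Y,U)+\log\big(2-\frac1{2L}\big)}{\log(2L)}\le\frac{I(\phi_b;Y,U)}{\log(2L)}+\frac35.$$

Here we used $\log(3/2)\le\frac35\log2$ for $L=1$, and $\log2\le\frac12\log(2L)$ for $L\ge2$. By (A.6), the expected total weight of the correctly decoded blocks is at most $7W/10$.

On the event in the lemma, $\|\hat\Delta-\Delta\|_D^2<R_i^2/4=\tau^2W/4$. Each wrongly decoded block contributes at least $2\tau^2w_b$ to the left side. So on this event the correct blocks have weight more than $7W/8$. Its probability is therefore at most $(7/10)/(7/8)=4/5$. □

We now add up the costs of the stages.

**Lemma 6.** *Assume (A.5). For every method with budget $n\le\frac1{10}\sum_{i\le m}n_i$, there is a good realization on which*

$$\mathbb E\|\hat f-f^*\|^2\ge\frac1{10}\|\Delta_{m+1}\|^2.$$

*Proof.* Draw the realization independently of the seed. Let the method continue forever with a fixed dummy query after step $n$, and write $f_t$ for the function in its $t$-th query. Let $T_i$ be the first $t\ge1$ with $\chi_i(f_t)>0$, or $\infty$ if there is none. By (A.3), $1=T_0\le T_1\le\dots\le T_m$.

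For $0\le i\le m$ consider the truncated operator

$$\Gamma_i(f)=(P-D)f+\sum_{l=1}^i\chi_{l-1}(f)\,(v_l-\zeta_{l-1}).$$

It depends only on stages $1,\dots,i$, and stage $i$ enters $\Gamma_i(f)(x)$ only through $\chi_{i-1}(f)\,v_i(x)$. By (A.3), $\Gamma(f)=\Gamma_i(f)$ whenever $\chi_i(f)=0$. The runs against $\Gamma$ and against $\Gamma_i$ therefore make the same queries up to and including query $T_i$. In particular, $T_i$ is determined by the seed and stages $1,\dots,i$.

Let $E_i$ be the event $T_i\ge T_{i-1}+n_i$, which is understood to hold if $T_i=\infty$. Condition on the seed and on the stages before $i$. This fixes $T_{i-1}$ and $g_{i-1}$. If $T_{i-1}=\infty$, then $E_i$ holds.

Otherwise, put $s=\lceil n_i\rceil-1$ and simulate the run against $\Gamma_i$. Answers before time $T_{i-1}$ need no value of $v_i$, and each later answer needs one. With $s$ values we thus obtain the $s+1$ functions

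$$f_t-g_{i-1},\qquad T_{i-1}\le t\le T_{i-1}+s,$$

of the simulated run. If $E_i$ fails, one of them is at $\|\cdot\|_D$-distance less than $R_i/4$ from $\Delta_i$. By Lemma 5, $\mathbb P(E_i)\ge1/5$.

The variable $Z=\sum_in_i\mathbf 1_{E_i}/\sum_in_i$ lies in $[0,1]$ and has mean at least $1/5$. Hence $\mathbb P(Z\ge1/10)\ge1/9$. Since $T_m\ge1+\sum_in_i\mathbf 1_{E_i}$, we get $\mathbb P(T_m>n)\ge1/9$.

Let $E$ be the event that $T_m>n$ and the realization is good. By Lemma 3, $\mathbb P(E)\ge1/9-1/90=1/10$. The event $E$, and the output $\hat f$ on it, are determined by the seed and stages $1,\dots,m$. Averaging over the independent sign of $\Delta_{m+1}$ gives

$$\mathbb E\big[\mathbf 1_E\|\hat f-g_m-\Delta_{m+1}\|^2\big]\ge\frac1{10}\|\Delta_{m+1}\|^2.$$

So for some good realization the expectation of $\|\hat f-g_{m+1}\|^2$ over the seed is at least this large. By Lemma 4, that realization satisfies Assumption 1 with $f^*=g_{m+1}$. □

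#### A.2.4 The lower bound

Let $J$ be as in Section A.2.1, and put $\rho_j=\min\{\lambda_j,\lambda_{j_0}\}/\varepsilon^2$. The hypothesis on $\varepsilon$ gives $\rho_1=\dots=\rho_{j_0}\ge1$ and $\lambda_1/\varepsilon^2\le\rho_1^2$. Hence $J\ge j_0$ and

$$n^*(\varepsilon)\le2H\sum_{j\le J}\log(1+\rho_j).\tag{A.7}$$

Use blocks of one element, so that $L=B=1$, and choose

$$w_j=\max\Big\{1,\ \tfrac34H\min\{1,\rho_j\}\Big\},\qquad R=\frac{\varepsilon}{3\sqrt H}.$$

Since $H\rho_j\ge1$ for $j\le J$, we have $w_j\le H\min\{1,\rho_j\}$.

Let $m-1$ be the largest integer $l\ge0$ with $\rho_1\ge64^{2l}$. Stage $m$ uses all $j\le J$. For $1\le l\le m-1$, stage $m-l$ uses the indices with $\rho_j\ge64^{2l}$. Every stage contains $1,\dots,j_0$, and these have weight $3H/4$. As $300\log2>200$, condition (A.5) holds.

*The fixed point lies in $\mathcal B$.* For $0\le l\le m-1$, every index in stage $m-l$ satisfies $w_j/\lambda_j\le64^{-2l}H/\varepsilon^2$. Summing over the indices of that stage,

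$$\|\Delta_{m-l}\|_{\mathcal G}^2=\tau_{m-l}^2\sum_j\frac{w_j^2}{\lambda_j}\le R_{m-l}^2\,\frac{64^{-2l}H}{\varepsilon^2}=\frac{4^{-l}}9.$$

Also $w_1/\lambda_1\le H/\varepsilon^2$, so $\|\Delta_{m+1}\|_{\mathcal G}\le1/96$. Thus $\|g_{m+1}\|_{\mathcal G}\le2/3+1/96<1$.

*The total cost.* For every $\rho>0$,

$$\log(1+\rho)\le9\big(\min\{1,\rho\}+\#\{l\ge1:64^{2l}\le\rho\}\big).$$

This is clear for $\rho\le1$. For $\rho>1$ the bracket is an integer $k\geq1$ with $\rho<4096^k$, and $\log4097<9$. Together with (A.7), this gives

$$\sum_iW_i\ge\frac H{12}\sum_{j\le J}\log(1+\rho_j)\ge\frac{n^*(\varepsilon)}{24}.$$

Finally, $\|\Delta_{m+1}\|^2/10=\frac3{40}(\varepsilon/96)^2>(\varepsilon/400)^2$. By Lemma 6,

$$N(\varepsilon/400,\mathcal B)\ge\frac{\theta^2\log2}{2400}\,n^*(\varepsilon).$$

This proves Proposition 2. □

*Proof of Remark 2.* Use one stage whose blocks are the singletons $\{J+1\},\dots,\{J'\}$. Give every index weight $1$, except that $w_1=3H/4$. For $J'$ large, (A.5) holds and the budget is at most $n_1/10$. The fixed point is at distance $\|\Delta_1\|=R$ from $\mathcal G_J$, while $\|\Delta_2\|^2=3HR^2/4096$. Apply Lemma 6. □

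### A.3 Proof of Proposition 3

We use the standard inequality

$$\Phi(z+y)\le\Phi(z)+\nabla\Phi(z)\cdot y+\frac{q-1}2\|y\|_q^2.$$

It holds because $\Phi$ is continuously differentiable and, at $z\ne0$, its second derivative in the direction $y$ is at most $(q-1)\|z\|_q^{2-q}\sum_j|z_j|^{q-2}y_j^2$. By Hölder's inequality this is at most $(q-1)\|y\|_q^2$.

Fix $\beta$, put $g=\Psi\beta$, and define

$$U_t=\Phi(z_t)-z_t\cdot(\beta-\beta_0)+\tfrac12\|\beta-\beta_0\|_{q'}^2.$$

Hölder's inequality gives $U_t\ge0$. With $r=f_{t-1}-\Gamma(f_{t-1})$ and $y=z_t-z_{t-1}$,

$$U_t-U_{t-1}\le y\cdot(\beta_{t-1}-\beta)+\frac{q-1}2\|y\|_q^2=-\eta\,\frac{2r(x_t)(f_{t-1}-g)(x_t)-\eta\,r(x_t)^2}{2(q-1)\|\Psi(x_t)\|_q^2}.$$

The function $f_{t-1}-g$ vanishes wherever $\Psi(x)=0$. Integrating over $x_t$ and applying Lemma 1 gives

$$\mathbb E_tU_t\le U_{t-1}-\frac{\eta}{2(q-1)M_q^2}\Big[\frac1H\|f_{t-1}-f^*\|^2-\frac1{1-\eta}\|g-f^*\|^2\Big].$$

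Sum over $t\le n$, and use $U_n\ge0$ and $U_0=\frac12\|\beta-\beta_0\|_{q'}^2$. This bounds $\frac1n\sum_{t<n}\mathbb E\|f_t-f^*\|^2$ by the expression in the proposition. The claim follows by convexity of the squared norm. □

### A.4 Proof of Proposition 4

*Upper bound.* Write $f^*=\Psi\beta^*$ and $\alpha=1/p-1/2\ge1/2$. We run one round for each power of two $s=1,2,4,\dots$ smaller than $k$. Round $s$ starts from a random $\beta_0$ in the unit $\ell_p$ ball with

$$\mathbb E\|\beta_0-\beta^*\|_2^2\le s^{-2\alpha}.\tag{A.8}$$

For $s=1$ this holds with $\beta_0=0$.

Take $q=2\log(eJ/s)\ge2$ and $\vartheta=(1/2-1/q)/\alpha\in[0,1)$. Then $1/q'=\vartheta/p+(1-\vartheta)/2$. The vector $y=\beta^*-\beta_0$ has $\|y\|_p\le2^{1/p}$, and Hölder's inequality gives $\|y\|_{q'}\le\|y\|_p^\vartheta\|y\|_2^{1-\vartheta}$. By Jensen's inequality and (A.8),

$$\mathbb E\|y\|_{q'}^2\le4^{1/p}s^{-2\alpha(1-\vartheta)}=4^{1/p}s^{-2\alpha}s^{1-2/q}.$$

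Run Algorithm 2 from $\beta_0$ for $n$ steps, with $\eta=1/2$ and fresh draws. Apply Proposition 3 conditionally on $\beta_0$, with $\beta=\beta^*$. Since $M_q^2\le J^{2/q}B^2$ and $(J/s)^{2/q}\le e$,

$$\mathbb E\|\bar f_n-f^*\|^2\le\frac{4e\,4^{1/p}B^2H\,s\log(eJ/s)}{n}\,s^{-2\alpha}.$$

Replace the coefficient vector of $\bar f_n$ by a Euclidean nearest point of the unit $\ell_p$ ball, breaking ties lexicographically. This at most doubles the distance to $\beta^*$. So, for a suitable $C_p'$, a round of $n=\lceil C_p'B^2Hs\log(eJ/s)\rceil$ steps establishes (A.8) for $2s$.

After the last round the mean squared error is at most $k^{-2\alpha}=\varepsilon_k^2$. The function $s\mapsto s\log(eJ/s)$ increases on $(0,J]$, so its sum over the rounds is at most

$$\sum_{l\ge0}2^{-l}k\log(2^leJ/k)\le4k\log(eJ/k).$$

As $B,H\ge1$, the rounding of $n$ only changes the constant. This proves (i).

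*Lower bound.* Use the construction of Section A.2.2 with one stage of $k$ blocks of size $L=\lfloor J/k\rfloor$, and with all weights equal to $w=3H/4$. Since $2L\ge\max\{2,J/k\}$, we have $\log(eJ/k)\le3\log(2L)$. Hence

$$W_1\log(2L)\ge\tfrac14Hk\log(eJ/k),$$

and (A.5) follows from the hypothesis.

Choose $R$ so that $\tau_1w=(2k)^{-1/p}$. Then $\Delta_1$ has $k$ coefficients of absolute value $(2k)^{-1/p}$. The function $\Delta_2$ has one coefficient, of absolute value $\|\Delta_1\|/32=2^{-1/p}\varepsilon_k/32$. For each of the two functions, the $p$-th powers of the absolute coefficients sum to at most $1/2$. By subadditivity of $t\mapsto t^p$, the fixed point $\Delta_1+\Delta_2$ lies in $\mathcal B_p$.

By Lemma 6, every method with budget at most

$$\frac{\theta^2}{400B^2}\,Hk\log(eJ/k)$$

has mean squared error at least $(2^{-1/p}\varepsilon_k/32)^2/10$ on some contraction with fixed point in $\mathcal B_p$. This proves (ii). □
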